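# A Short Proof that Tree Languages Are Learnable from Positive Examples and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besombes and Marion showed that their algorithm ALTEX learns every regular tree language in polynomial time from a representative sample and membership queries. We derive this theorem from one short lemma. The idea is to give a row to every tree, whether or not it appears in the observation table. The lemma says that equality of rows is a congruence as soon as every inconsistency of the table has been treated. Applied when the algorithm stops, it gives correctness. Applied to a round that makes no progress, it gives termination. The proof needs no automata homomorphism, no Myhill–Nerode theorem and no minimal counterexample.

## 1 Introduction

### 1.1 Some motivations

A child hears correct sentences, tries out new ones, and notices whether they are understood. Besombes and Marion [3] took this as the basis of a model of language acquisition in which sentences are trees. They proved that these two sources of information suffice to learn any regular tree language efficiently. The purpose of this note is to give a direct proof of that fact.

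### 1.2 A mathematical model

Positive examples alone do not suffice to identify the regular languages [8]. In the model of Angluin [1], the learner may also ask whether an object of its choice belongs to the target language. The examples are assumed to be *representative*: together they use every transition of the minimal automaton. The learner must stop and return a correct automaton.

### 1.3 The results

We prove Theorem 1 of [3] for the same algorithm and under the same hypothesis, with no bound on the arities.

The original proof compares the table with the minimal automaton through a homomorphism (Lemma 2 there). If this map is not injective, the Myhill–Nerode theorem provides a context that distinguishes two merged states. A lemma on transitions and an argument on a context of least depth then produce an inconsistency of a special form (Lemma 3 and Appendix B). Correctness and progress are deduced from this special form (Lemmas 4 and 5).

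We avoid the search for a special inconsistency. The arguments of a subtree of the sample cannot be changed one at a time within the table, because the intermediate trees may have no row. So we define rows for *all* trees, in the analysis only. Changing one argument at a time is then just transitivity. Next, we observe that the initialization and the loop of ALTEX add sets of contexts of the same shape. One remark about such sets, used twice, shows that equality of rows is a congruence (Lemma 1). The theorem follows directly.

### 1.4 Related works

*The same paradigm.* The word case is due to Angluin [1]. The algorithm and the theorem studied here are those of [3], which also has a journal version [4]. Two ingredients of our lemma come from [3]: the two uses of statement (∗) below correspond to the first lemma of its Appendix B and to the computation in its Lemma 5. Our contribution is to combine them into a congruence statement on all trees, which makes the rest of that argument unnecessary.

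Kasprzik [9] surveys tree learners for this setting and for equivalence queries, proposes a correction to ensure that one of them terminates, and gives analogues for residual automata. We claim no priority for our side remarks on termination. Our comparison and numbering refer to the version of [3] with appendices; we have not been able to examine the proofs in [4] and [9].

*Other paradigms.* Observation tables were introduced for learning with equivalence queries [2], and were adapted to trees in [11, 6]; see [5] for a survey. The passage from a congruence to an automaton is classical [7], and we repeat it where it is needed. The pattern "either a class splits or the partition is a congruence" goes back to Moore [10]. No result of these papers is assumed in the proof.

## 2 Regular tree languages

Trees are terms over a finite ranked alphabet. A *context* $c$ is a term with exactly one hole $\diamond$, and $c[t]$ is the result of putting $t$ in the hole. For a finite set $\mathcal E$ of terms, $\mathcal S(\mathcal E)$ is the set of their subterms. The set $\mathcal E[\diamond]$ consists of $\diamond$ and all contexts $c$ such that $c[t]\in\mathcal E$ for some $t$.

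An equivalence relation $\sim$ on terms is a *congruence* if $f(t_1,\dots,t_k)\sim f(t'_1,\dots,t'_k)$ whenever $t_j\sim t'_j$ for all $j$.

A *tree automaton* has finitely many states, some of them final, and transitions $f(q_1,\dots,q_k)\to q$. It accepts the terms that can be rewritten to a final state. It is *deterministic* (a DFTA) if the left side of a transition determines its right side. Transitions may be missing. The languages recognized by DFTA are called *regular*.

From now on, $\mathcal L$ is a regular tree language and $\mathcal A$ is its minimal DFTA, taken without a rejecting sink state as in [3]. We write $\delta(t)$ for the state that $\mathcal A$ reaches on $t$, when there is one. A context $c$ *separates* $t$ from $t'$ if exactly one of $c[t]$ and $c[t']$ is in $\mathcal L$. Since $\mathcal A$ is deterministic,

$$\text{if }\delta(t)=\delta(t'),\text{ then no context separates }t\text{ from }t'.\tag{1}$$

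## 3 Learning regular tree languages

### 3.1 The learning paradigm

The learner receives a finite set $\mathcal E\subseteq\mathcal L$ and may ask whether any given term is in $\mathcal L$. It *identifies* the regular tree languages if, for every $\mathcal L$ and every representative sample $\mathcal E$ (Section 3.3), it stops with a DFTA that recognizes $\mathcal L$.

### 3.2 Observation table

Let $F\supseteq\mathcal E[\diamond]$ be a finite set of contexts. For **every** term $t$, put

$$\mathrm{row}(t)=\{c\in F : c[t]\in\mathcal L\},$$

and write $t\sim t'$ when $\mathrm{row}(t)=\mathrm{row}(t')$. The *observation table* $T$ has one column for each context in $F$. It records the rows of the terms in $\mathcal S(\mathcal E)$, at the cost of one query per cell. The other rows are never computed.

The *rule* of a term $u=f(t_1,\dots,t_k)$ is

$$f(\mathrm{row}(t_1),\dots,\mathrm{row}(t_k))\to\mathrm{row}(u).$$

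The automaton $\mathcal A_T$ has as states the rows, and as transitions the rules, of the terms in $\mathcal S(\mathcal E)$. A row is final if it contains $\diamond$.

A *conflict* is an unordered pair of terms $v=f(s_1,\dots,s_k)$ and $v'=f(s'_1,\dots,s'_k)$ in $\mathcal S(\mathcal E)$ such that $s_j\sim s'_j$ for all $j$, but $v\not\sim v'$. A table without conflicts is *consistent*.

For a context $c$ and a term $v=f(s_1,\dots,s_k)$, let

$$H(c,v)=\{\,c[f(s_1,\dots,s_{i-1},\diamond,s_{i+1},\dots,s_k)] : 1\le i\le k\,\}.$$

A conflict $\{v,v'\}$ is *treated* if $F$ contains $H(c,v)$ or $H(c,v')$ for some context $c$ that separates $v$ from $v'$.

### 3.3 Representative sample

A finite set $\mathcal E\subseteq\mathcal L$ is *representative* if, for each transition $f(q_1,\dots,q_k)\to q$ of $\mathcal A$, some term $f(s_1,\dots,s_k)\in\mathcal S(\mathcal E)$ has $\delta(s_j)=q_j$ for all $j$.

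Suppose that $\mathcal E$ is representative and that $u=f(t_1,\dots,t_k)$ occurs in a member of $\mathcal L$. The accepting run applies a transition at the root of $u$. Hence $\mathcal S(\mathcal E)$ contains a term $v=f(s_1,\dots,s_k)$ with $\delta(s_j)=\delta(t_j)$ for all $j$, and so with $\delta(v)=\delta(u)$. We call $v$ a *copy* of $u$. By (1), a term and its copy have the same rule.

**Lemma 1.** *Let $\mathcal E$ be representative and let $F\supseteq\mathcal E[\diamond]$. If every conflict is treated, then $\sim$ is a congruence on the set of all terms. In particular, there is no conflict.*

*Proof.* By transitivity, it suffices to change one argument. So let $u=f(t_1,\dots,t_k)$, and let $u'$ be obtained by replacing $t_i$ with some $t'_i\sim t_i$. We first observe:

> (∗) If $v$ is a copy of $u$ or of $u'$, and $H(c,v)\subseteq F$, then $c$ does not separate $u$ from $u'$.

Indeed, write $v=f(s_1,\dots,s_k)$. The context $c[f(s_1,\dots,s_{i-1},\diamond,s_{i+1},\dots,s_k)]$ is in $F$, so it does not separate $t_i$ from $t'_i$. By (1), this remains true when each $s_j$ with $j\ne i$ is replaced by $t_j$. This gives (∗).

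Now suppose that $u\not\sim u'$. One of their rows is nonempty, say that of $u$. Then $u$ occurs in a member of $\mathcal L$ and has a copy $v$. Choose $c$ with $c[v]\in\mathcal E$. We have $c[u]\in\mathcal L$ by (1), and $H(c,v)\subseteq\mathcal E[\diamond]\subseteq F$. So $c[u']\in\mathcal L$ by (∗), and $u'$ also has a copy $v'$.

Since $v$ and $v'$ have the same rules as $u$ and $u'$, they form a conflict. This conflict is treated, so $F$ contains $H(c',v)$ or $H(c',v')$ for some $c'$ that separates $v$ from $v'$. By (1), $c'$ separates $u$ from $u'$, which contradicts (∗). ∎

## 4 Identification of regular tree languages

Figure 1 gives ALTEX in our notation. One pass through the while loop is a *round*. A round processes all current conflicts, as specified in the proof of Lemma 5 of [3] and carried out in its Appendix A. Remark 1 covers processing them one at a time.

```
Input: a finite set E of terms
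F := E[◇]; fill in the table T by membership queries
while T has a conflict do
    for each conflict {v, v'} of T do
        choose a column c of T that separates the two terms,
            named so that c[v] ∈ L
        F := F ∪ H(c, v)
    fill in the new columns of T
return A_T
```

**Fig. 1.** The algorithm ALTEX of Besombes and Marion

Let $n$ be the total number of nodes in $\mathcal E$, and let $m$ be the number of states of $\mathcal A$. A representative sample reaches every state, so $m\le n$.

**Theorem 1 (Besombes and Marion).** *Given a representative sample of any regular tree language $\mathcal L$, and a membership oracle for $\mathcal L$, ALTEX stops in time polynomial in $n$ and returns a minimal DFTA for $\mathcal L$.*

*Proof.* If $\mathcal L$ is empty, the algorithm returns the empty automaton at once. Assume that it is not. By (1), $\sim$ always has at most $m$ classes on $\mathcal S(\mathcal E)$.

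*Termination.* Adding columns can only split these classes. Suppose that a round splits none. Then the conflicts after the round are the same as before it. So there is at least one conflict, and all conflicts are treated. This contradicts Lemma 1. Hence there are at most $m-1$ rounds.

*Correctness.* The final table has no conflict, so $\sim$ is a congruence by Lemma 1. The rules of all terms therefore form a deterministic automaton. It evaluates each term $t$ to $\mathrm{row}(t)$, using the rules of the subterms of $t$. With the rows containing $\diamond$ as final states, it recognizes $\mathcal L$.

Since $\mathcal A_T$ is part of this automaton, it is deterministic and accepts only members of $\mathcal L$. Conversely, if $t\in\mathcal L$, every subterm of $t$ has a copy in $\mathcal S(\mathcal E)$ with the same rule, so $\mathcal A_T$ accepts $t$. As $\mathcal A_T$ has at most $m$ states, it is minimal.

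*Time.* The set $\mathcal S(\mathcal E)$ has at most $n$ elements, and the arities of their roots sum to at most $n$. Initially there are at most $n$ columns, each of size at most $n$. Each $v\in\mathcal S(\mathcal E)$ lies in at most $n$ conflicts, so a round adds at most $n^2$ columns. It increases their maximum size by at most $n$. The final table thus has at most $mn^3$ cells, each a query of size at most $(m+1)n$. Finding the conflicts and building $\mathcal A_T$ take polynomially many comparisons of rows. ∎

The following remarks are not needed for the theorem.

*Remark 1 (one conflict at a time).* The pseudocode printed in [3] selects a single conflict in each pass and does not say which. Theorem 1 holds for this form too, provided that no pair is selected twice. Indeed, a selected pair remains treated. By Lemma 1, as long as there is a conflict, there is one that has not yet been selected. So there are at most $n^2$ passes. Each adds fewer than $n$ columns and increases their maximum size by at most $n$. The proof of correctness is unchanged. Some restriction is necessary, since selecting the same pair repeatedly can loop forever (Example 1).

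*Remark 2 (number of queries).* The discussion after the theorem in [3] estimates the table at $n(mn+n)$ cells, by counting fewer than $n$ new columns per round. A standard device gives a variant within that bound. Take one conflict $\{f(s_1,\dots,s_k),f(s'_1,\dots,s'_k)\}$ and a column $c$ that separates it. Query

$$c[f(s'_1,\dots,s'_i,s_{i+1},\dots,s_k)]\qquad(0\le i\le k).$$

The first and last answers differ, so the answers for some $i-1$ and $i$ differ. Add only the column $c[f(s'_1,\dots,s'_{i-1},\diamond,s_{i+1},\dots,s_k)]$, which separates $s_i$ from $s'_i$. This happens at most $m-1$ times. The table then has at most $n(n+m)$ cells, and $O(n^2)$ queries are made in all. Again the proof of correctness is unchanged.

## 5 Conclusion

The termination and the correctness of ALTEX follow from the same fact. On a representative sample, any failure of row equality to be a congruence, among trees of any size, shows up in the table as an untreated conflict. The algorithm therefore makes progress until its rows define an automaton for the target language.

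## Appendix A – Examples

*Example 1.* This is a reduced form of the last example in Appendix A of [3]. Let $\mathcal L$ consist of the terms $a(g(x,y))$ and $b(g(x,y))$ with $x,y\in\{0,1\}$, except $b(g(1,1))$. The four terms $a(g(x,y))$, together with $b(g(0,0))$, form a representative sample.

In the first table $0\sim1$, and $g(1,1)$ is in conflict with each of $g(0,0)$, $g(0,1)$ and $g(1,0)$. The only column that separates any of these pairs is $b(\diamond)$. The conflict with $g(0,0)$ contributes $b(g(\diamond,0))$ and $b(g(0,\diamond))$, which are already columns. A loop that always selected this conflict would never end. A full round also adds $b(g(\diamond,1))$ and $b(g(1,\diamond))$. These separate $0$ from $1$, and the table becomes consistent.

*Example 2.* Outside its theorem, [3] suggests that ALTEX stops on every input and that subtrees of examples can replace examples. Neither extension holds for the algorithm as stated, so we have kept the hypothesis of the theorem.

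For the first, take the language of Example 1 and the non-representative sample $\{b(g(0,0)),a(g(1,1))\}$. The only conflict is $\{g(0,0),g(1,1)\}$. It adds no column, so the loop never ends.

For the second, take $\mathcal L=\{a(0),a(b(1)),a(e(2))\}$ and the input $\{a(0),b(1),e(2)\}$, which uses every transition of the minimal automaton. Each symbol is the root of only one subterm, so the first table is consistent. Both $1$ and $2$ have the empty row, and the output accepts $a(b(2))\notin\mathcal L$.
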